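# The number of breakpoints of strongly correlated knapsack problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Strongly Correlated Knapsack Problem an item of weight $w$ earns $w+k$. We fix the weights and the capacity, let the charge $k$ run through the positive reals, and ask how many breakpoints the optimal value has. This is the number of times the optimal solution must change.

For $n$ items with integer weights at most $R$, the worst-case answer is $\Theta(\min\{n,\sqrt R\})$, whereas standard arguments give $O(\min\{n,R^{2/3}\})$. The proof shows that unused capacity forces the breakpoints to be fractions with small denominators. Over the range of $k$ where all profits are positive, the same order holds for inverse strongly correlated problems, and the bound is $O(\sqrt{QR})$ for profits $w_j+kq_j$ with integers $|q_j|\le Q$.

We also find the limit law of the number of breakpoints when the weights are independent and uniform in $\{1,\dots,R\}$, the capacity is a uniformly random fraction of their sum, and $3(\ln R)^2/(2\pi^2n)\to\tau\in(0,\infty)$. This law has mean $2\tau$. The probability that Pisinger's surrogate upper bound is attained tends to $(1-\tau)^2$ for $\tau\le1$, and to zero otherwise.

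*Keywords:* Knapsack Problem; Fixed charge; Parametric optimization; Proximity; Random instances

## 1. Introduction

A Strongly Correlated Knapsack Problem rewards both the weight packed and the number of items packed. The fixed charge $k$ is the rate of exchange between the two. Pisinger [13] solves the problem by fixing the number of items, starting from the largest feasible number and descending until a bound ends the search. For weights at most $R$ he shows that the descent has at most $R/k$ steps, and in his experiments no instance needed more than five cardinalities. This suggests a question about the instance itself: how many different solutions are needed to serve all values of $k$?

For general parametric Knapsack Problems, Carstensen [4] showed that the number of breakpoints can be exponential in the number $n$ of items, and that it is $O(n)$ for bounded integer profit coefficients. Eben-Chaime [6] gave an algorithm whose running time is proportional to this number; see the survey [12]. Bhati et al. [2] recently gave algorithms for the largest cardinality of each subset sum.

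We know of no earlier study of the breakpoints of strongly correlated problems, but two bounds follow from known results. By proximity [7], the optimal pairs of cardinality and weight form a convex lattice chain in a box with sides $O(R)$. Jarník's theorem [9] then gives $O(R^{2/3})$ breakpoints. If all weights are distinct, the finer proximity results of Chen et al. [5] and Jin [10] give $\sqrt R$ up to logarithmic factors. Those results count distinct weights, so they do not control the cardinality when weights repeat.

We prove the bound $O(\sqrt R)$ for arbitrary multiplicities, with no logarithmic factor. Section 2 formulates the problem and gives instances attaining this order. Section 3 bounds the denominator of a breakpoint in terms of the unused capacity. Section 4 gives conditions under which this bound persists after most of that capacity has been filled, and Section 5 completes the count.

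Section 6 treats the random instances of [13] for long coefficients. For random subset sum and partition problems, exact solutions exist until $\ln R$ is of order $n$; see Lueker [11] and, with a cardinality constraint, Borgs et al. [3]. The analysis of Beier and Vöcking [1] covers correlated instances, but needs noise in the profits. We show that for solutions of maximum cardinality the transition occurs when $\ln R$ is of order $\sqrt n$, and we determine the limit law of the number of breakpoints on that scale. Section 7 deals with inverse problems and unequal charges, and Section 8 concludes.

## 2. Parametric strongly correlated problems

The upper bound is no harder to prove when item $j$ collects the charge $q_j$ times. We therefore study

$$
\begin{aligned}
\text{maximize}\quad & z(k)=\sum_{j=1}^n (w_j+kq_j)x_j\\
\text{subject to}\quad & \sum_{j=1}^n w_jx_j\le c,\\
& x_j\in\{0,1\},\quad j=1,\dots,n,
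\end{aligned}\tag{1}
$$

with integers $1\le w_j\le R$, $|q_j|\le Q$, $Q\ge1$ and $0\le c<\sum_j w_j$. The Strongly Correlated Knapsack Problem (SCKP) has all $q_j=1$. A real $k>0$ is *admissible* if all profits $w_j+kq_j$ are positive. For SCKP every $k>0$ is admissible.

We identify a solution with its set $S$ of items and write $w(S)$ and $q(S)$ for the corresponding sums. The *residual* of $S$ is $r(S)=c-w(S)$. For admissible $k$, no item can be added to an optimal solution, so its residual is less than $R$.

The optimal value $z(k)$ is convex and piecewise linear. A *breakpoint* is an admissible $k$ at which the slope changes. Let $k_1>\dots>k_T$ be the breakpoints. Choose solutions $S_0,\dots,S_T$ for the linear pieces, so that $S_{i-1}$ and $S_i$ are optimal at $k_i$, and put $r_i=r(S_i)$.

A solution $S$ that is optimal at $k$ has $r(S)=c-z(k)+kq(S)$, and $q(S)$ lies between the one-sided derivatives of $z$ at $k$. Hence

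$$
R>r_0>r_1>\dots>r_T\ge0,\qquad k_i=\frac{r_{i-1}-r_i}{q(S_{i-1})-q(S_i)},\tag{2}
$$

and every solution that is optimal at $k_i$ has its residual in $[r_i,r_{i-1}]$. Numerators and denominators will always refer to fractions in lowest terms. By (2), the numerator of $k_i$ is at most $r_{i-1}-r_i$.

**Theorem 1.** *For every $m\ge1$ there is an SCKP with $3m$ items, largest weight $(m+1)^2+1$, and $m$ breakpoints.*

**Proof.** Put $M=1+m(m+1)/2$ and $c=(2m+1)M-1$. Take $2m$ small items of weight $M$ and large items of weights $2M+i$, $i=1,\dots,m$. A set with $s$ small and $t$ large items is feasible exactly when $s+2t\le2m$. Replacing two small items by large item $i$ gains $i-k$. Thus

$$
z(k)=2m(M+k)+\sum_{i=1}^m\max\{0,i-k\}.\qquad\square
$$

For the upper bound we count fractions, in the manner of Jarník [9].

**Theorem 2.** *Consider $N$ distinct positive fractions whose numerators sum to at most $X$.*

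(a) *If all denominators are at most $D$, then $N\le\sqrt{2XD}$.*

(b) *If all the fractions are at least $\kappa>0$, then $N\le2(X^2/\kappa)^{1/3}$.*

**Proof.** Let $p_1\le\dots\le p_N$ be the numerators. In case (a) each numerator occurs at most $D$ times. So $p_i\ge i/D$ and $X\ge N^2/(2D)$. In case (b) the numerator $p$ occurs at most $p/\kappa$ times. So $i\le p_i^2/\kappa$, and $X\ge\sum_i\sqrt{i\kappa}\ge\frac23\sqrt\kappa\,N^{3/2}$. $\square$

## 3. Short moves

A *move* $Y$ is a set of changes to distinct items, each change being an insertion or a removal. Its effects on $w$ and $q$ are denoted $w(Y)$ and $q(Y)$, so $|q(Y)|\le Q|Y|$. The move *applies* to $S$ if it removes only items of $S$ and inserts only other items. We write $S+Y$ for the result and $-Y$ for the reverse move. A *part* of a move is a subset of its changes.

The next proof uses the balanced ordering of changes familiar from [14] and [7].

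**Theorem 3.** *Let $0<h\le R$. A move $Z$ with $|w(Z)|\le R$ and $|Z|>3R/h$ has a nonempty part $Y$ with $|Y|\le3R/h$ and $|w(Y)|\le h$.*

**Proof.** List the changes by taking an insertion when the weight accumulated so far is at most zero, and a removal otherwise. Once the required kind is exhausted, list the rest in any order; the accumulated weight then moves monotonically to $w(Z)$. All partial sums lie in $[-R,R]$.

Put $N=\lceil2R/h\rceil\le3R/h$. Two of the partial sums of lengths $0,\dots,N$ differ by at most $2R/N\le h$. The changes between them form $Y$. $\square$

**Theorem 4.** *Let $k$ be a breakpoint and $0<h\le R$. Suppose that $S+Y$ is feasible whenever $S$ is optimal at $k$, $Y$ applies to $S$, $|Y|\le3R/h$ and $w(Y)\le h$. Then the denominator of $k$ is at most $3QR/h$.*

**Proof.** Among pairs of optimal solutions with $q(S')\ne q(S'')$, choose one for which the move $Z$ from $S'$ to $S''$ has fewest changes. We have $|w(Z)|<R$ and $k=-w(Z)/q(Z)$. It suffices to show $|Z|\le3R/h$.

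Otherwise Theorem 3 gives a nonempty proper part $Y$ of $Z$, and by assumption both $S'+Y$ and $S''-Y$ are feasible. Their objective values sum to $2z(k)$, so both are optimal. The solution $S'+Y$ is fewer than $|Z|$ changes away from each of $S'$ and $S''$, and it differs in $q$ from at least one of them. This contradicts the choice of the pair. $\square$

**Corollary 5.** *If $r_i>0$, the denominator of $k_i$ is at most $3QR/r_i$.*

By Theorem 2(a), only $O(\sqrt{QR})$ breakpoints can therefore occur while the residual is halved. This already gives $T=O(\sqrt{QR}\log 2R)$. To remove the logarithm we must show that different scales cannot all contribute this many.

## 4. Giving weight back

As the residual shrinks, Corollary 5 weakens, because short moves no longer fit into the knapsack. However, room for such a move can be made by undoing earlier changes. If those changes gained little weight at a large cost in $q$, the combination improves the solution. We use this to exclude the troublesome moves altogether.

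Put

$$
\Delta=\sqrt{QR},\qquad \psi(h)=\min\left\{\frac{h}{3\Delta},\ \frac{h^3}{9\Delta^2R}\right\}.
$$

**Theorem 6.** *Let $S$ be optimal for an admissible charge $\kappa$, and write $r(S)=8h$. Assume $h\ge\Delta$ and $\kappa\le\psi(h)$. Let $k<\kappa$ be a breakpoint at which every optimal solution has its residual in $[2\Delta,4h]$. Then the denominator of $k$ is at most $3QR/h$.*

**Proof.** Put $m=3R/h$. The assumption on $\kappa$ gives

$$
\kappa Qm\le\Delta,\qquad \kappa Qm^2\le h,\qquad 3\kappa QR/\Delta\le h.\tag{3}
$$

Fix any $S'$ that is optimal at $k$. Call a move $Y$ a *jump* if it applies to $S'$, $|Y|\le m$ and $2\Delta<w(Y)\le h$. Moves of weight at most $2\Delta$ keep $S'$ feasible. By Theorem 4 it is thus enough to prove that there are no jumps.

Let $D$ be the move from $S$ to $S'$, so that $4h\le w(D)\le8h<R$. Consider a part $V$ of $D$ with $-2\Delta\le w(V)\le8h$. Both $S+V$ and $S'-V$ are feasible, and hence

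$$
w(V)+\kappa q(V)\le0\le w(V)+kq(V).
$$

Since $0<k<\kappa$, this gives $q(V)\le0$ and then $w(V)\ge0$. Consequently every part $V$ of $D$ satisfies

$$
-2\Delta\le w(V)\le8h\quad\Longrightarrow\quad 0\le w(V)\le-\kappa q(V)\le\kappa Q|V|.\tag{4}
$$

Define a *pool* to be a family of disjoint parts of $D$, each of weight in $[0,\Delta]$, with total weight at least $h$.

*Step 1: every jump shares an item with every pool.* Suppose that a jump $Y$ avoids a pool. Collect members of the pool until their union $V$ first has weight above $w(Y)-\Delta$. Then

$$
\Delta<w(Y)-\Delta<w(V)\le w(Y)\le h.
$$

By (4) and (3), $-q(V)>\Delta/\kappa\ge Qm\ge-q(Y)$. So $S'+Y-V$ has a larger value of $q$ than $S'$. Its weight exceeds that of $S'$ by an amount in $[0,\Delta)$. It is therefore feasible and strictly better than $S'$ at $k$, a contradiction.

*Step 2: there is a pool of weight at most $2h$.* As long as more than $3R/\Delta$ changes of $D$ remain, use Theorem 3 to split off a nonempty part with weight in $[-\Delta,\Delta]$. By (4) this weight lies in $[0,\Delta]$. The remainder then has weight in $[-\Delta,8h]$, hence in $[0,8h]$ by (4), so the process can continue.

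By (4) and (3), the last remainder weighs at most $3\kappa QR/\Delta\le h$. The parts split off thus weigh at least $3h$ in total. Collecting them until the total first reaches $h$ gives a pool $P$ of weight at most $h+\Delta\le2h$. Let $D'$ consist of the changes of $D$ outside $P$. Then $2h\le w(D')\le8h$.

*Step 3: $D'$ splits into parts with weights in $[0,\kappa Qm]$.* As long as more than $m$ changes of $D'$ remain, use Theorem 3 to split off a nonempty part $V$ with $|V|\le m$ and $|w(V)|\le h$. If $w(V)<-2\Delta$, then $-V$ is a jump avoiding $P$, contrary to Step 1. So (4) applies and gives $0\le w(V)\le\kappa Qm\le\Delta$.

As in Step 2, the weight of the remainder stays in $[0,8h]$. The last remainder has at most $m$ changes, so by (4) its weight also lies in $[0,\kappa Qm]$.

Now suppose that $Y$ is a jump. It meets at most $m$ of the parts from Step 3, and these weigh at most $\kappa Qm^2\le h$ in total. The other parts form a pool avoided by $Y$. This contradicts Step 1. $\square$

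## 5. Main theorem

**Theorem 7.** *Problem (1) has $O(\sqrt{QR})$ breakpoints among the admissible values of $k$. The implied constant is absolute.*

**Proof.** The $r_i$ are distinct nonnegative integers, so at most $8\Delta+1$ indices have $r_i<8\Delta$. We discard these. Call a remaining index $i\ge1$ *steep* if $k_i>\psi(r_i/8)$.

We first count the steep indices. Let $h=2^a\Delta\le R$ with $a\ge0$ an integer. The indices with $8h\le r_i<16h$ are consecutive. If the first is omitted, the numerators of their breakpoints sum to at most $8h$ by (2). The steep ones have $k_i>\psi(h)$, so by Theorem 2(b) their number is at most

$$
1+2\left(\frac{64h^2}{\psi(h)}\right)^{1/3}
=1+O\!\left((\Delta h)^{1/3}+(\Delta^2R/h)^{1/3}\right).
$$

Summing over $a$ gives two geometric series, each of order at most $(\Delta R)^{1/3}$. As $R\le\Delta^2$, there are $O(\log 2R+\Delta)=O(\Delta)$ steep indices.

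If some remaining index is not steep, let $j$ be the first one and put $h=r_j/8$. Consider a remaining index $i>j$.

- If $r_i\ge4h$, the denominator of $k_i$ is at most $3QR/h$ by Corollary 5.
- If $r_{i-1}\le4h$, the same bound follows from Theorem 6 with $S=S_j$ and $\kappa=k_j$.

At most one index falls under neither case. The numerators of all $k_i$ with $i>j$ sum to at most $r_j=8h$. By Theorem 2(a), the number of remaining indices $i\ge j$ is at most

$$
2+\sqrt{2\cdot8h\cdot3QR/h}\le2+7\Delta.\qquad\square
$$

For SCKP the slopes of $z$ are cardinalities, so $T\le n$ as well. Theorem 1 supplies the matching lower bound.

**Corollary 8.** *For $n\ge3$ and $R\ge5$, the largest number of breakpoints of an SCKP with at most $n$ items and integer weights at most $R$ is $\Theta(\min\{n,\sqrt R\})$.*

## 6. Randomly generated instances

In this section all $q_j=1$, the weights are independent and uniform in $\{1,\dots,R\}$, and

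$$
\frac{\ln R}{\sqrt n}\to x\in(0,\infty)\qquad(n\to\infty).
$$

"With high probability" (whp) means with probability tending to one. Let $w_{(1)}\le\dots\le w_{(n)}$ be the sorted weights and $v_\beta=w_{(1)}+\dots+w_{(\beta)}$. The *excess* of a set $S$ is $w(S)-v_{|S|}$. Put

$$
\varphi(y)=\pi\sqrt{2y/3}.
$$

We use the theorem of Hardy and Ramanujan [8] that the number $p(N)$ of partitions of $N$ satisfies $\ln p(N)\sim\varphi(N)$.

**Theorem 9.** *Fix $y,\delta,\eta>0$. Whp the number of $\beta$-element sets with excess at most $yR$ is at most $e^{(\varphi(y)+\eta)\sqrt n}$ for every $\beta$, and at least $e^{(\varphi(y)-\eta)\sqrt n}$ for every $\beta\in[\delta n,(1-\delta)n]$.*

**Proof.** Write $w_j=\lceil RU_j\rceil$ with independent uniform $U_j\in(0,1)$, and fix a small $\varepsilon>0$. For $i<j$, the difference $U_{(j)}-U_{(i)}$ is distributed as $U_{(j-i)}$. Chernoff's bounds for the binomial distribution give

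$$
\left|n(U_{(j)}-U_{(i)})-(j-i)\right|\le\varepsilon(j-i)+\ln^2n\tag{5}
$$

except with probability $e^{-\Omega(\ln^2n)}$. Hence whp (5) holds for all $i<j$.

For a $\beta$-set $S$, let $N$ be the sum of the ranks of its items minus $\beta(\beta+1)/2$. The set arises from the first $\beta$ items by some number $s$ of disjoint interchanges. Their rank differences sum to $N$, and $s^2\le N$. Summing (5) over these interchanges gives, for large $n$,

$$
\left|\frac nR\,\mathrm{excess}(S)-N\right|\le\varepsilon N+\sqrt N\ln^2n+\frac{n^2}{R}\le2\varepsilon N+\varepsilon n.\tag{6}
$$

The $\beta$-sets with a given $N$ correspond to the partitions of $N$ into at most $\beta$ parts, each at most $n-\beta$. By (6), excess at most $yR$ implies $N\le(y+\varepsilon)n/(1-2\varepsilon)$. Summing $p(N)$ over this range gives the upper bound when $\varepsilon$ is small.

For the lower bound take $N=\lfloor(y-\varepsilon)n/(1+2\varepsilon)\rfloor$. All the corresponding sets have excess at most $yR$. Deleting a largest part, after conjugation if necessary, shows that at most $2\sum_{N'<N-\delta n}p(N')=o(p(N))$ partitions of $N$ violate one of the two restrictions. $\square$

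To pass from counting to filling, we reveal the weights in two stages. Divide $\{1,\dots,R\}$ into $n^3$ intervals, called *cells*, each containing $L=\lfloor R/n^3\rfloor$ or $L+1$ integers. Given the cell of each item, the weights are independent and uniform in their cells. Varying them within their cells changes any excess by at most $2nL=o(R)$. Whp no two items share a cell.

The next proof first covers a modest fraction of the targets and then uses fresh items to cover them all. The use of fresh items to enlarge a covered set goes back to Lueker [11].

**Theorem 10.** *Fix $0<y<Y$ and $\delta,\eta>0$, and put $G=\lceil Re^{-(\varphi(y)-\eta)\sqrt n}\rceil$. Whp, for every $\beta\in[\delta n,(1-\delta)n]$ and every integer $t\in[yR,YR]$, some $\beta$-set has its excess in $(t-G,t]$.*

**Proof.** We may assume $\eta<\varphi(y)$, so that $G=o(R)$. Choose $0<\varepsilon<\min\{1,y/3\}$ with

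$$
(\varphi(y-3\varepsilon)-\varepsilon)\sqrt{1-\varepsilon}>\varphi(y)-\eta.
$$

Before the weights are drawn, declare $\lfloor\varepsilon n\rfloor$ items to be *spare* and the others *ordinary*.

Put $\delta'=\delta/2$, and let $\theta$ range over the right endpoints of cells with $\delta'R\le\theta\le(1-\delta')R$. Whp, for every $\beta$ in question, the $\beta$ lightest items are exactly those of weight at most $\theta$ for one such $\theta$.

A *$\theta$-exchange* removes some items of weight at most $\theta$ and inserts equally many of weight above $\theta$. Its weight is the sum of the distances $|w_j-\theta|$ over its items. It suffices to find, for all $\theta$ and $t$, a $\theta$-exchange with weight in $(t-G,t]$.

*Ordinary items.* Let $\mathcal F$ be the family of $\theta$-exchanges of ordinary items that weigh at most $(y-2\varepsilon)R$ for all values of the weights within their cells. This family is determined by the cells, and it contains every such exchange of actual weight at most $(y-3\varepsilon)R$. Whp each $\theta$ has at least a fraction $\delta'/2$ of the ordinary items on either side. Theorem 9, applied to the ordinary items, thus shows that whp $F=|\mathcal F|$ satisfies $FG\ge R$ for every $\theta$. Condition on cells for which this holds.

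Two distinct exchanges differ in some item. Their weights therefore differ by less than $G$ with probability at most $2G/L$. Let $C$ count the ordered pairs in $\mathcal F$ whose weights differ by less than $G$, including equal pairs. Then

$$
\mathbb E C\le F+2F^2G/L\le3F^2G/L.
$$

By Markov's inequality and a union bound, whp $C\le3n^4F^2G/L$ for every $\theta$.

For an integer $u$, let $f(u)$ count the members of $\mathcal F$ with weight in $(u-G,u]$, and put $H=\{u:f(u)>0\}$. We have $\sum_u f(u)=FG$ and $\sum_u f(u)^2\le GC$. For large $n$, the Cauchy–Schwarz inequality gives

$$
|H|\ge\frac{L}{3n^4}\ge\frac R{n^8},\qquad H\subseteq[0,(y-\varepsilon)R].\tag{7}
$$

*Spare items.* Condition on ordinary weights satisfying (7), and fix $\theta$ and $t$. The set $K=t-H$ lies in $[\varepsilon R,YR]$, and $\mu=|K|/R\ge n^{-8}$. A $\theta$-exchange of spare items with weight in $K$ combines with a member of $\mathcal F$ to give the required exchange.

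Fix an integer $\ell\ge\max\{17,Y/\delta'\}$. A *batch* consists of $2\ell$ groups of $M=\lfloor n^{1/4}\rfloor$ spare items. A tuple with one item from each group *succeeds* if its first $\ell$ weights are at most $\theta$, the others exceed $\theta$, and the sum of the distances to $\theta$ lies in $K$.

Given $u\in K$, put $a=u/(2\ell)$. Choose the first $2\ell-1$ distances as arbitrary integers within $a/(4\ell)$ of $a$, and choose the last so that the sum is $u$. All distances then lie in $[a/2,3a/2]\subset(0,\delta'R)$, so each corresponds to a possible weight on the prescribed side of $\theta$. There are $\Omega(R^{2\ell-1})$ such choices, each of probability $R^{-2\ell}$. Hence a tuple succeeds with probability at least $c_0\mu$, where the constant $c_0>0$ does not depend on $\theta$ or $t$.

Given that one tuple succeeds, any other succeeds with probability at most $\mu$. Indeed, it contains a new item, and once all other weights are fixed, at most $|K|$ weights of that item give success. The number $Z$ of successful tuples in a batch therefore satisfies

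$$
\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z^2]}\ge\frac{c_0\mu M^{2\ell}}{1+\mu M^{2\ell}}\ge\frac{c_0}2,
$$

since $\mu M^{2\ell}\ge1$ for large $n$. There are $\Omega(n^{3/4})$ disjoint batches, so all of them fail with probability $e^{-\Omega(n^{3/4})}$. A union bound over the $e^{O(\sqrt n)}$ pairs $(\theta,t)$ completes the proof. $\square$

As in the experiments of [13], we now take the capacity to be a fraction of the total weight, $c=\lfloor\gamma\sum_jw_j\rfloor$. The break item $b$ is defined by $v_{b-1}\le c<v_b$, so $b-1$ is the largest feasible cardinality. Put

$$
\alpha=\sqrt\gamma,\qquad \rho=(c-v_{b-1})/R.
$$

Let $\sigma_d$ be the least residual of a feasible solution with $b-1-d$ items. Then

$$
z(k)=c+k(b-1)-\min_{0\le d\le b-1}(\sigma_d+kd).\tag{8}
$$

The surrogate upper bound of [13] is $c+k(b-1)$. For any $k>0$ it is attained exactly when $\sigma_0=0$.

**Theorem 11.** *Fix $\gamma\in(0,1)$, an integer $d\ge0$, and $\eta>0$. Whp*

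$$
\left\lfloor Re^{-(\varphi(\rho+d\alpha)+\eta)\sqrt n}\right\rfloor\le\sigma_d\le Re^{-(\varphi(\rho+d\alpha)-\eta)\sqrt n}.
$$

**Proof.** We first claim the following for fixed $y,\eta'>0$: whp every feasible set of excess at most $yR$ has residual at least

$$
g=\lfloor Re^{-(\varphi(y)+\eta')\sqrt n}\rfloor.
$$

We may assume $g\ge1$. Let $\mathcal G$ consist of the sets whose excess is at most $yR$ for some values of the weights within their cells. Their actual excess is at most $(y+o(1))R$. By Theorem 9, whp $|\mathcal G|\le e^{(\varphi(y)+\eta'/2)\sqrt n}$. Condition on cells for which this holds.

The event $0\le r(S)<g$ means $0\le\gamma\sum_jw_j-w(S)<g$. In this expression $w_1$ has coefficient $\gamma$ or $\gamma-1$, so the event has probability $O(g/L)$. Since $|\mathcal G|g/L\to0$, the claim follows.

By the law of large numbers, $b/n\to\alpha$ and $w_{(b-i)}/R\to\alpha$ in probability for each fixed $i$. Hence

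$$
y^*=(c-v_{b-1-d})/R\in[0,d+1]
$$

satisfies $|\varphi(y^*)-\varphi(\rho+d\alpha)|\le\eta/3$ whp. Choose a fixed grid $0=y_0<\dots<y_s=d+1$ with $\varphi(y_{i+1})-\varphi(y_i)\le\eta/3$. Apply the claim and Theorem 10 at all positive grid points, with error parameter $\eta/3$, with $Y=d+2$, and with $\delta<\min\{\alpha,1-\alpha\}$.

Let $y_i\le y^*\le y_{i+1}$. A feasible set with $b-1-d$ items has excess at most $y^*R$, so the claim at $y_{i+1}$ gives the lower bound. If $i\ge1$, Theorem 10 at $y_i$ with $t=y^*R$ gives $\sigma_d\le G-1$, which implies the upper bound. If $i=0$, the asserted upper bound is at least $Re^{\eta\sqrt n/3}$, while $\sigma_d\le(d+1)R$. $\square$

**Theorem 12.** *Let $\gamma$ be uniform in $(0,1)$ and independent of the weights, and put $\tau=3x^2/(2\pi^2)$. The number of breakpoints converges in distribution to*

$$
\left\lceil\frac{\tau}{\sqrt\gamma}-U\right\rceil,
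$$

*where $U$ is uniform in $(0,1)$ and independent of $\gamma$. This limit has mean $2\tau$. The probability that the bound $c+k(b-1)$ is attained tends to $(\max\{0,1-\tau\})^2$.*

**Proof.** Given the weights, $c$ is uniform in $\{0,\dots,v_n-1\}$. Given $b$ as well, $c-v_{b-1}$ is uniform in $\{0,\dots,w_{(b)}-1\}$. Since $w_{(b)}/R-\alpha\to0$ in probability, the pair $(\alpha,\rho)$ converges in distribution to $(\sqrt\gamma,U\sqrt\gamma)$. Consequently

$$
T^*=\#\{d\ge0:\rho+d\alpha<\tau\}
$$

has the stated limit law. We show that $T=T^*$ whp.

In the limit, almost surely $\alpha>0$ and no value $\rho+d\alpha$ equals $\tau$. So, outside an event of arbitrarily small limiting probability, there is a fixed $\zeta>0$ such that $\alpha\ge\zeta$ and $|\rho+d\alpha-\tau|\ge\zeta$ for all $d$. In particular $T^*$ is then bounded by a constant.

By bounded convergence, Theorem 11 also holds for random $\gamma$. Apply it with sufficiently small $\eta$ to the finitely many relevant $d$. As $\varphi$ is strictly increasing and $\varphi(\tau)=x$, we obtain whp

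$$
\sigma_{T^*}=0,\qquad \sigma_d>0\ \text{ and }\ \sigma_{d+1}\le\sigma_d/3\quad(0\le d<T^*).
$$

The differences $\sigma_d-\sigma_{d+1}$ for $0\le d<T^*$ are thus positive and strictly decreasing, and no $d>T^*$ attains the minimum in (8). These $T^*$ differences are therefore exactly the breakpoints. Moreover $\sigma_0=0$ exactly when $T^*=0$.

Finally, $\mathbb E\lceil a-U\rceil=a$ for $a\ge0$, so the mean of the limit is $\tau\,\mathbb E\gamma^{-1/2}=2\tau$. The probability $\Pr(U\sqrt\gamma>\tau)$ is zero for $\tau\ge1$, and for $\tau<1$ it equals

$$
\int_\tau^1 2a\left(1-\frac\tau a\right)da=(1-\tau)^2.\qquad\square
$$

The 2-optimal heuristic of [13] makes a single interchange and so reaches at most $n^2/4$ new weights. It can thus account for the exactness of the bound only when $R=O(n^2)$. Theorem 12 shows that the bound remains exact with positive limiting probability precisely when $x<\pi\sqrt{2/3}$.

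## 7. Inverse problems and unequal charges

The Inverse Strongly Correlated Knapsack Problem is (1) with all $q_j=-1$. Its admissible range is $0<k<\min_jw_j$. Theorem 7 is sharp for this problem too, and so is its dependence on $Q$.

**Theorem 13.** *Count breakpoints over admissible $k$, for integer weights at most $R$.*

(a) *For $n\ge3$ and $R\ge5$, the maximum over inverse strongly correlated problems with at most $n$ items is $\Theta(\min\{n,\sqrt R\})$.*

(b) *For $1\le Q\le R/3$, the maximum over problems (1) with any number of items is $\Theta(\sqrt{QR})$.*

**Proof.** The upper bounds follow from Theorem 7 and, in (a), from $T\le n$.

For (a), put $M=1+m(m+1)/2$ and $c=2mM$. Take $2m$ small items of weight $M$ and large items of weights $2M-i$, $i=1,\dots,m$. A set with $s$ small and $t$ large items is feasible exactly when $s+2t\le2m$. For $0<k<M$,

$$
z(k)=2m(M-k)+\sum_{i=1}^m\max\{0,k-i\}.
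$$

This gives $m$ breakpoints with $3m$ items and weights below $(m+1)^2$.

For (b), put $P=\lfloor\sqrt{R/(3Q)}\rfloor$ and $M=P^2Q+1$. The number $f$ of coprime pairs $(p,d)$ with $1\le p\le P$ and $1\le d\le Q$ satisfies

$$
f\ge PQ\Big(1-\sum_{g\ge2}g^{-2}\Big)\ge PQ/3.
$$

For each pair take an item with $w_j=M+p$ and $q_j=Q-d$. Add $f$ items with $w_j=M$ and $q_j=Q$, and let $c=(f+1)M-1$. All weights are at most $3P^2Q\le R$, and a set is feasible exactly when it has at most $f$ items. Hence

$$
z(k)=f(M+kQ)+\sum_{(p,d)}\max\{0,p-kd\},
$$

which has $f=\Omega(\sqrt{QR})$ breakpoints. $\square$

## 8. Conclusion

For integer weights at most $R$ and a fixed capacity, a list of $O(\sqrt R)$ solutions contains an optimum of SCKP for every positive charge, and this order cannot be improved. The optimal cardinalities may nevertheless lie far apart. With $R\ge3$, capacity $R$, one item of weight $R$ and $R-1$ items of weight one, the optimal cardinality jumps from $1$ to $R-1$.

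In the random model of Section 6, each item given up reduces the least residual by a factor exponential in $\sqrt n$, until the knapsack is filled exactly. The descent through cardinalities used in [13] therefore reaches an optimum after a number of steps that is bounded in probability, uniformly in $k$, even for coefficients with $\Theta(\sqrt n)$ digits.

We have not determined the best constant in Corollary 8. It also remains to count the optimal solutions when several classes of items carry independently varying charges.
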